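\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{exa}[thm]{Example}
\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\lev}{lev}
\DeclareMathOperator{\pos}{pos}
\DeclareMathOperator{\GL}{GL}
\DeclareMathOperator{\SR}{SR}
\newcommand{\CC}{\mathbb C}
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
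\newcommand{\cD}{\mathcal D}
\newcommand{\ot}{\otimes}
\newcommand{\dg}{\trianglelefteq}
\newcommand{\unit}[1]{\langle #1\rangle}
\newcommand{\Vthin}{V_{\mathrm{thin}}}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}

\title{Strassen's support functionals are the only spectral points\\ determined by entanglement polytopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sakabe, Do\u{g}an and Walter recently identified Strassen's support functionals of a complex tensor with entropy maxima over its entanglement polytope, also called its moment polytope.
The polytope is a much richer object than these maxima, so one may hope to extract further points of the asymptotic spectrum from it.
We prove that this is impossible, and for tensors of order three we determine when one polytope is asymptotically contained in another.
Both results come from an inclusion theorem, proved by induction over block-diagonal subgroups, which obtains an exact inclusion of entanglement polytopes from bounds on largest marginal eigenvalues.

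For nonzero complex tensors, we show the following.
\begin{itemize}
\item In every order $d\ge3$, a universal spectral point whose value depends only on the entanglement polytope is one of the support functionals $\zeta^\theta$.
\item For $3$-tensors, $\zeta^\theta(s)\le\zeta^\theta(t)$ holds for all $\theta$ if and only if the polytope of $s^{\ot N}$ is contained in that of a direct sum of $2^{o(N)}$ copies of $t^{\ot N}$. If all the inequalities are strict, one copy suffices for large $N$. In higher order the equivalence holds after tensoring with a catalyst, and in order four it fails without one.
\item For $3$-tensors, the entanglement polytope and the set of sizes of slice decompositions determine each other, up to taking polylogarithmically many direct copies.
\end{itemize}
\end{abstract}

\section{Introduction}\label{sec:intro}

Let $t$ be a nonzero complex matrix, and let $\Delta(t)$ consist of the normalized, sorted lists of squared singular values of the nonzero matrices $AtB$.
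This is the set of sorted probability vectors with at most $\rk t$ nonzero entries. Consequently,
\begin{equation}\label{eq:matrix}
\Delta(s)\subseteq\Delta(t)\iff \rk s\le\rk t .
\end{equation}
A single additive and multiplicative number decides the inclusion of two polytopes.

For tensors of order at least three, the analogue of $\Delta(t)$ is the \emph{entanglement polytope}.
Its facets include the constraints of the one-body quantum marginal problem, and it has been computed mainly in very small formats~\cite{vdB25b}.
One would not expect a criterion like~\eqref{eq:matrix} for such objects.
We show that, for large powers of $3$-tensors, there is one: the rank is replaced by Strassen's support functionals.

Section~\ref{sec:intro-main} states this result together with a classification of spectral points.
Section~\ref{sec:intro-general} presents the inclusion theorem behind both, and Section~\ref{sec:intro-app} applies it to slice decompositions.

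\subsection{What entanglement polytopes see of the asymptotic spectrum}\label{sec:intro-main}

All tensors are complex and of a fixed order $d\ge3$.
We write $s\le t$ if $s=(A_1\ot\cdots\ot A_d)t$ for linear maps $A_i$, and $s\dg t$ if $s$ is a limit of such \emph{restrictions}, that is, a \emph{degeneration} of $t$.
The unit tensor is $\unit r=\sum_{k=1}^r e_k^{\ot d}$, so $\unit r\ot t$ is the direct sum of $r$ copies of $t$.
A \emph{universal spectral point} is a nonnegative function $\phi$ on $d$-tensors that is monotone under restriction, additive under $\oplus$, multiplicative under $\ot$, and satisfies $\phi(\unit1)=1$.
By Strassen's duality theorem~\cite{Str88},
\begin{equation}\label{eq:duality}
s^{\ot N}\le\unit{2^{o(N)}}\ot t^{\ot N}
\iff \phi(s)\le\phi(t)\ \text{ for all universal spectral points }\phi .
\end{equation}

For $\psi\ne0$ and $S\subseteq[d]$, let $\rho_S(\psi)$ be the marginal of $\psi\psi^\dagger/\norm\psi^2$ on the legs in $S$, and write $\rho_i=\rho_{\{i\}}$.
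The entanglement polytope~\cite{WDGC13} of $t\neq0$ is
\[
\Delta(t)=\{(\spec\rho_1(\psi),\dots,\spec\rho_d(\psi)) : 0\ne\psi\dg t\}.
\]
Spectra are sorted in nonincreasing order and padded with zeros, so that tensors of different formats can be compared.
The \emph{support polytope} is $\Omega(t)=\conv\{(e_{x_1},\dots,e_{x_d}):t_x\ne0\}$.
Let $\Theta$ be the simplex of probability vectors on $[d]$, and let $H$ denote the Shannon entropy.
Sakabe, Do\u{g}an and Walter~\cite{SDW26} proved that, for $\theta\in\Theta$,
\begin{equation}\label{eq:sdw}
\zeta^\theta(t)\coloneqq\min_{g\in\GL}\ \max_{p\in\Omega(g\cdot t)}2^{\sum_i\theta_iH(p_i)}
=\max_{p\in\Delta(t)}2^{\sum_i\theta_iH(p_i)},
\end{equation}
where $\GL$ is the group of basis changes on the $d$ legs.
The left side is Strassen's upper \emph{support functional}~\cite{Str91}.
The right side is the \emph{quantum functional}, which Christandl, Vrana and Zuiddam~\cite{CVZ23} had shown to be a universal spectral point.

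Equation~\eqref{eq:sdw} is an instance of a minimax formula for general symmetric convex objectives, and its authors suggest that such formulas could help to construct new spectral points.
Could some other objective do so?
More generally, could any other feature of $\Delta(t)$?
Our first theorem says no. It assumes no convexity, continuity or variational form.

\begin{thm}\label{thm:class}
Let $d\ge3$ and let $\phi$ be a universal spectral point of complex $d$-tensors.
Suppose that $\phi(s)=\phi(t)$ whenever $\Delta(s)=\Delta(t)$.
Then $\phi=\zeta^\theta$ for some $\theta\in\Theta$.
\end{thm}

The closest earlier uniqueness theorem is due to Alman, Li and Pratt~\cite{ALP26}.
They show, over any field, that a spectral point of $3$-tensors taking the value $n$ on the matrix multiplication tensors $\langle1,n,1\rangle$ is a support functional on an edge of $\Theta$.
Theorem~\ref{thm:class} has a different hypothesis, and it characterizes the whole simplex in every order.
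For $d\ge4$ other spectral points exist~\cite{ALP26,BCF26}, including the non-crossing upper quantum functionals~\cite{VZ26}. By Theorem~\ref{thm:class}, none of these additional points is a function of $\Delta(t)$.

Polytopes can also be used without passing through a spectral point, since $\Delta(s)\not\subseteq\Delta(t)$ rules out $s\dg t$.
This kind of obstruction goes back to Strassen~\cite{Str05} and to B\"urgisser and Ikenmeyer~\cite{BI11}.
Van den Berg, Christandl, Lysikov, Nieuwboer, Walter and Zuiddam~\cite{vdB25a} asked what inclusion of polytopes means operationally, and which preorders on tensors imply it.
They showed that asymptotic restriction does not. In particular, for single copies the polytope detects more than the support functionals do.
Our second theorem shows that the difference disappears in the asymptotic regime.

\begin{thm}\label{thm:asym}
For nonzero complex $3$-tensors $s$ and $t$, the following are equivalent.
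\begin{enumerate}[(a),noitemsep]
\item $\zeta^\theta(s)\le\zeta^\theta(t)$ for every $\theta\in\Theta$.
\item There are integers $M_N=2^{o(N)}$ with $\Delta(s^{\ot N})\subseteq\Delta(\unit{M_N}\ot t^{\ot N})$ for all $N$.
\end{enumerate}
When they hold, one can take $M_N=2^{O(\sqrt N)}$, with the implied constant depending on $s$ and $t$.
If all inequalities in (a) are strict, then $\Delta(s^{\ot N})\subseteq\Delta(t^{\ot N})$ for all sufficiently large $N$.
\end{thm}

Compare this with~\eqref{eq:duality}.
Whether (a) implies asymptotic \emph{restriction} is the question whether the support functionals exhaust the spectrum of $3$-tensors; a positive answer would give $\omega=2$.
We do not settle that question. Theorem~\ref{thm:asym} proves its counterpart for marginal spectra: every tuple of spectra reachable from $s^{\ot N}$ is reachable, exactly, from subexponentially many copies of $t^{\ot N}$.
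For $d\ge4$, the equivalence holds after both tensors are multiplied by a catalyst (Theorem~\ref{thm:catalytic}). Example~\ref{ex:four} shows that it fails in order four without one.

\subsection{An inclusion theorem for entanglement polytopes}\label{sec:intro-general}

Write $\rk(s)=(\rk_1(s),\dots,\rk_d(s))$ for the ranks of the $d$ principal flattenings of $s$.
Norms of matrices are operator norms.

\begin{defn}\label{def:afford}
A tensor $t$ \emph{affords} $\beta\in\RR_{\ge0}^d$ if some nonzero $\psi\dg t$ satisfies
\[
\beta_i\norm{\rho_i(\psi)}\le1\quad(i\in[d]),
\qquad
(\max\nolimits_i\beta_i)\,\norm{\rho_S(\psi)}\le1\quad(2\le|S|\le d-2).
\]
\end{defn}

For $d=3$ the second condition is empty. The definition then asks for just one point $p\in\Delta(t)$ with $\beta_i\norm{p_i}_\infty\le1$ for all $i$.

\begin{thm}[Inclusion theorem]\label{thm:incl}
For each $d\ge3$ there is a constant $C_d$ with the following property.
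Let $s=s_1+\dots+s_q\in(\CC^n)^{\ot d}$ be nonzero, and suppose that $t$ affords $\rk(s_k)$ for every $k\in[q]$. Then
\[
\Delta(s)\subseteq\Delta(\unit M\ot t)
\qquad\text{for some }M\le C_d\,q^{d+1}\log_2^{d+1}(2n).
\]
\end{thm}

No genericity or support condition is imposed on $t$.
Already the case $q=1$, $d=3$ has a surprising consequence. If $t$ is \emph{any} $n\times n\times n$ tensor with maximally mixed marginals, then polylogarithmically many copies of $t$ reproduce the marginal spectra of \emph{every} $n\times n\times n$ tensor.

The difficulty is that the inclusion is exact. It covers boundary points, for which we have no usable list.
We follow a vertex of the polytope down a chain of block-diagonal subgroups, using convexity at each stage, until only a single block with maximally mixed marginals remains.
To go back up the chain, we need one irreducible family of degenerations of $\unit M\ot t$ that serves all chains at once.
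A dimension count shows that the final block either contains one of a few fixed indices, which we call \emph{markers}, or matters only inside a fixed \emph{thin} region.
We reserve a few copies of $t$ for each marker and a few for the thin region. The cost is then independent of the length and the number of the chains.

Several ingredients have precedents.
Describing faces of moment polytopes through Levi subgroups is classical~\cite{Bri99,Res10}; we derive the version we need from Franz's theorem~\cite{Fra02}.
Dimension counts for zero patterns of generic tensors appear in work on the subrank~\cite{DMZ22,BCDR24}.
Lemma~\ref{lem:compress} is a second-moment computation of the kind used for random tensor networks~\cite{HNQ16}.
Lemma~\ref{lem:thin} uses averaging over translates of a subspace, as in~\cite{VZ26}, and is related to the extraction of matrix multiplication tensors in~\cite{ALP26}.

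\subsection{Applications to slice decompositions}\label{sec:intro-app}

For a $3$-tensor $t\in V_1\ot V_2\ot V_3$, let $\Sigma(t)$ be the set of $r\in\ZZ_{\ge0}^3$ such that
\[
t\in U_1\ot V_2\ot V_3+V_1\ot U_2\ot V_3+V_1\ot V_2\ot U_3
\]
for some subspaces with $\dim U_i\le r_i$.
Equivalently, in some basis the support of $t$ has a vertex cover with at most $r_i$ vertices on leg $i$.
The classical--quantum correspondence of~\cite{SDW26} computes minima of symmetric convex functions on $\Delta(t)$ from supports.
At the price of a few direct copies, vertex covers of supports control the entire polytope.

\begin{thm}\label{thm:slice}
Let $s\in(\CC^n)^{\ot3}$ and $t$ be nonzero complex $3$-tensors.
\begin{enumerate}[(a),noitemsep]
\item If $\Sigma(t)\subseteq\Sigma(s)$, then $\Delta(s)\subseteq\Delta(\unit M\ot t)$ for some $M=O(\log^{18}(2n))$.
\item If $\Delta(s)\subseteq\Delta(t)$, then $\Sigma(\unit9\ot t)\subseteq\Sigma(s)$.
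\end{enumerate}
\end{thm}

Part (b) is a quick consequence of Derksen's formula for the $G$-stable rank~\cite{Der22}. The new content is (a).
We also find that the asymptotic slice rank $\widetilde{\SR}$ is the counterpart, for polytopes, of the asymptotic subrank.

\begin{cor}\label{cor:sr}
For a nonzero complex $3$-tensor $t$, let $r_N$ be the largest $r$ with $\Delta(\unit r)\subseteq\Delta(t^{\ot N})$.
Then $\lim_N r_N^{1/N}=\widetilde{\SR}(t)$.
\end{cor}

\subsection{Outlook}

Theorem~\ref{thm:class} and~\eqref{eq:duality} give a reformulation of the main open problem.
The support functionals exhaust the spectrum of complex $3$-tensors if and only if any two such tensors with the same entanglement polytope restrict to each other asymptotically, in the sense of~\eqref{eq:duality}.
A new spectral point must therefore separate two tensors with the same polytope.
Our results do not exclude constructions from other group actions, or from the more general minimax formula on Hadamard manifolds in~\cite{SDW26}.

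We have not optimized the powers of the logarithm, and we do not know whether $M$ in Theorem~\ref{thm:slice} can be a constant.
We also leave open a criterion for asymptotic inclusion in order $d\ge4$ without a catalyst.

\subsection{Organization of the paper}

Section~\ref{sec:prelim} collects the results that we quote.
Section~\ref{sec:formats} constructs the two kinds of degenerations that serve as building blocks.
Section~\ref{sec:incl} proves Theorem~\ref{thm:incl}, and Section~\ref{sec:app} deduces the remaining statements.

\section{Preliminaries}\label{sec:prelim}

Logarithms are to base two. In Sections~\ref{sec:formats} and~\ref{sec:incl}, implied constants depend only on $d$.

\subsection{Tensors and marginals}

A \emph{format} is a tuple $\beta$ of $d$ positive integers, and $\CC^\beta\coloneqq\CC^{\beta_1}\ot\cdots\ot\CC^{\beta_d}$.
A nonzero $\psi\in\CC^\beta$ is \emph{uniform} if $\rho_i(\psi)=I/\beta_i$ for all $i$.
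Degeneration is transitive and compatible with $\oplus$ and $\ot$.
A sum of tensors in one space is a restriction of their direct sum.

If $t$ affords $\beta$, then it affords every coordinatewise smaller nonnegative tuple, and $\unit K\ot t$ affords $K\beta$.
For the latter, replace $\psi$ by $\unit K\ot\psi$ in Definition~\ref{def:afford}.
We use both facts without further comment.

We also use the following \emph{truncation estimate}.
Let $\chi$ have unnormalized one-leg marginals $\sigma_i$, let $\Pi_i$ be orthogonal projections, and put $\chi'=(\Pi_1\ot\cdots\ot\Pi_d)\chi$. Then
\begin{equation}\label{eq:trunc}
\norm{\chi'}^2\ge\norm\chi^2-\sum_i\tr[(I-\Pi_i)\sigma_i],
\end{equation}
and the unnormalized $i$-th marginal of $\chi'$ is at most $\Pi_i\sigma_i\Pi_i$ in the positive semidefinite order.

\subsection{Moment polytopes of block-diagonal groups}

Let $V=\CC^{n_1}\ot\cdots\ot\CC^{n_d}$ and $\mu=(\rho_1,\dots,\rho_d)$.
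Partition each $[n_i]$ into \emph{blocks}, which need not be intervals.
Let $L\le\GL$ be the group of tuples of block-diagonal matrices, and let $U_L$ be its lower unitriangular subgroup.
Let $\cC_L\subseteq\prod_i\RR^{n_i}$ be the cone of tuples that are nonincreasing on each block, and let $\mu_L$ be the block-diagonal part of $\mu$.
For a closed irreducible $L$-stable subvariety $Y\ne\{0\}$ of $V$, set
\[
\Delta_L(Y)=\{p\in\cC_L:\diag p\in\mu_L(Y\setminus0)\},
\qquad \Delta_L(v)=\Delta_L(\overline{L\cdot v}).
\]
Then $\mu_L(Y\setminus0)$ consists of the conjugates of these matrices $\diag p$ by the unitary elements of $L$.
We omit the subscript when $L=\GL$.

A \emph{highest weight polynomial} of weight $\lambda$ is a polynomial $f$ on $V$ such that $f(u\cdot v)=f(v)$ for $u\in U_L$ and $f(e^{\diag y}\cdot v)=e^{\langle\lambda,y\rangle}f(v)$ for all $y$.

\begin{thm}[\cite{NM84,Kir84,Bri87}]\label{thm:convex}
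The set $\Delta_L(Y)$ is a convex polytope with rational vertices.
A rational $p\in\cC_L$ belongs to it if and only if, for some $k\ge1$, a highest weight polynomial of weight $kp$ does not vanish identically on $Y$.
\end{thm}

Applying this criterion to the vertices shows that
\begin{equation}\label{eq:generic}
\{v\in Y\setminus0:\Delta_L(v)=\Delta_L(Y)\}\ \text{ is nonempty, $L$-stable and Zariski open in }Y.
\end{equation}

\begin{thm}[Franz~\cite{Fra02}; see also~\cite{vdB25b}]\label{thm:franz}
Let $v\ne0$. For all $g$ in a nonempty Zariski open subset of $L$,
\[
\Delta_L(v)=\cC_L\cap\bigcap_{u\in U_L}\Omega(ug\cdot v).
\]
\end{thm}

Only finitely many distinct polytopes occur in this intersection.

\begin{thm}[Minimax formula~\cite{SDW26}]\label{thm:minimax}
Let $v\neq0$, and let $F\colon\prod_i\RR^{n_i}\to\RR$ be convex and invariant under permutations within blocks. Then
\[
\min_{p\in\Delta_L(v)}F(p)=\max_{g\in L}\min_{p\in\Omega(g\cdot v)}F(p).
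\]
\end{thm}

Our partitions will come from \emph{weightings} $h\in\prod_i\RR^{n_i}$.
The blocks of $h$ are the fibers of the maps $h_i\colon[n_i]\to\RR$, and $L_h$ is the corresponding group.
A \emph{cell} is a product $B_1\times\dots\times B_d$ of blocks, one from each leg.
For an index $x=(x_1,\dots,x_d)$, put $\omega_x=(e_{x_1},\dots,e_{x_d})$ and $h(x)=\langle h,\omega_x\rangle$. This value is constant on each cell.

Let $V_h$, $V_{h\ge0}$ and $V_{h>0}$ be the spaces of tensors supported where $h(x)=0$, $h(x)\ge0$ and $h(x)>0$, respectively. All three are $L_h$-stable. Let $\pi_h$ be the coordinate projection onto $V_h$.
Every $\psi\in V_h$ is fixed by the unitaries $e^{\sqrt{-1}\,r\diag h}$ with $r\in\RR$, so its marginals commute with $\diag h$. Hence
\begin{equation}\label{eq:block}
\mu(\psi)=\mu_{L_h}(\psi)\qquad(0\ne\psi\in V_h).
\end{equation}

\subsection{Sums of Hermitian matrices}

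For $A\subseteq[m]$, let $\operatorname{inv}(A)$ count the pairs $i<i'$ with $i\in A$ and $i'\notin A$.
This is the codimension of the Schubert variety indexed by $A$ in the Grassmannian of $|A|$-planes in $\CC^m$.
Klyachko's theorem characterizes the spectra of Hermitian matrices with sum $I$ by a trace condition and inequalities indexed by nonzero products of Schubert classes.
A nonzero product has total codimension at most the dimension of the Grassmannian, so the theorem implies the following sufficient condition.

\begin{thm}[Klyachko~\cite{Kly98}; see~\cite{Ful00}]\label{thm:klyachko}
Let $\alpha^1,\dots,\alpha^k\in\RR^m$ be nonincreasing, with all entries together summing to $m$.
Suppose that $\sum_j\sum_{i\in A_j}\alpha^j_i\le r$ whenever $0<r<m$ and $A_1,\dots,A_k$ are $r$-subsets of $[m]$ with $\sum_j\operatorname{inv}(A_j)\le r(m-r)$.
Then there are Hermitian matrices with spectra $\alpha^1,\dots,\alpha^k$ and sum $I$.
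\end{thm}

\section{Degenerations in an afforded format}\label{sec:formats}

We show that a few copies of $t$ produce two kinds of tensors in the formats that $t$ affords: arbitrary tensors when one side of the format is the product of the others, and exactly uniform tensors whenever these exist.
Both constructions start from a random compression.

\begin{lem}\label{lem:compress}
Put $C_0=d\,2^{d+2}$.
Suppose that $t$ affords a format $\beta$ with $\beta_i\le\prod_{k\ne i}\beta_k$ for all $i$.
Then $t$ degenerates to a nonzero $\chi\in\CC^\beta$ with $\norm{\rho_i(\chi)}\le C_0/\beta_i$ for all $i$.
\end{lem}

\begin{proof}
Take a unit vector $\psi$ as in Definition~\ref{def:afford}.
Let $g_i$ map its $i$-th leg to $\CC^{\beta_i}$, with independent centered complex Gaussian entries of variance $1/\beta_i$.
Let $\sigma_i$ be the unnormalized marginals of $\chi_0=(g_1\ot\cdots\ot g_d)\psi$.
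Then $\mathbb E\norm{\chi_0}^2=1$.
If $\mathsf F$ denotes the swap operator, Wick's formula gives
\[
\mathbb E\,(g_i^\dagger)^{\ot2}g_i^{\ot2}=I+\mathsf F/\beta_i,
\qquad
\mathbb E\,(g_i^\dagger)^{\ot2}\mathsf Fg_i^{\ot2}=\mathsf F+I/\beta_i .
\]
Now $\tr\sigma_i^2$ is the expectation value of the swap on leg $i$ in the vector $\chi_0^{\ot2}$. Therefore
\[
\mathbb E\tr\sigma_i^2=\sum_{S\subseteq[d]}\tr[\rho_S(\psi)^2]\prod_{k\in S\triangle\{i\}}\beta_k^{-1}.
\]
Each term is at most $1/\beta_i$.
This is clear if $i\notin S$, and it follows from Definition~\ref{def:afford} if $i\in S$ and $|S|\le d-2$.
If $S=[d]\setminus\{l\}$ with $l\ne i$, then $\tr\rho_S^2=\tr\rho_l^2\le1/\beta_l$, so the term is at most $\prod_{k\ne i}\beta_k^{-1}\le1/\beta_i$.
For $S=[d]$ the term equals $\prod_{k\ne i}\beta_k^{-1}$.

Let $\Pi_i$ project onto the eigenspaces of $\sigma_i$ with eigenvalue at most $C_0/(2\beta_i)$, and put $\chi=(\bigotimes_i\Pi_i)\chi_0$.
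We have $\tr[(I-\Pi_i)\sigma_i]\le(2\beta_i/C_0)\tr\sigma_i^2$.
Thus~\eqref{eq:trunc} gives $\mathbb E\norm\chi^2\ge1-d\,2^{d+1}/C_0=1/2$.
Any outcome with $\norm\chi^2\ge1/2$ has the required marginals.
\end{proof}

\begin{lem}\label{lem:thin}
Suppose that $t$ affords a format $\beta$ with $\beta_r=\prod_{k\ne r}\beta_k$ for some $r$.
Then every tensor $w$ with $\rk_k(w)\le\beta_k$ for all $k\ne r$ is a degeneration of $\unit M\ot t$, where $M=O(\log(2\beta_r))$.
\end{lem}

\begin{proof}
Take $\chi$ from Lemma~\ref{lem:compress}.
Its slices along leg $r$ span a subspace $E$ of $\mathcal H=\bigotimes_{k\ne r}\CC^{\beta_k}$, and $\dim E\ge\beta_r/C_0=\dim\mathcal H/C_0$.
The group of local unitaries acts irreducibly on $\mathcal H$.
By Schur's lemma, the orthogonal projections $\Pi_{uE}$ onto the translates of $E$ average to $(\dim E/\dim\mathcal H)I$.
For every subspace $X\subseteq\mathcal H$, some local unitary $u$ therefore satisfies
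\[
\dim(X+uE)-\dim X\ \ge\ \tr[\Pi_{X^\perp}\Pi_{uE}]\ \ge\ \dim X^\perp/C_0 .
\]
Iterating, we find $M=\lfloor C_0\ln\beta_r\rfloor+1$ translates that span $\mathcal H$.
Apply these unitaries to $M$ copies of $\chi$, keeping the copies separate on leg $r$ and adding them on the other legs.
The result is a restriction of $\unit M\ot\chi$ whose slices span $\mathcal H$.
A linear map on leg $r$ turns it into any prescribed list of slices in $\mathcal H$.
\end{proof}

To pass from bounded marginals to exactly uniform ones, we add rotated copies.

\begin{lem}\label{lem:horn}
Let $X_1,\dots,X_k$ be positive semidefinite $m\times m$ matrices with $\rk X_j\le m/2$, $\norm{X_j}\le1/4$ and $\sum_j\tr X_j=m$.
Then $\sum_ju_jX_ju_j^\dagger=I$ for some unitaries $u_j$.
\end{lem}

\begin{proof}
We check the hypothesis of Theorem~\ref{thm:klyachko} for $\alpha^j=\spec X_j$. Let $r$ and the $A_j$ be as there, and put $r'=m-r$. Define
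\[
D_j=\sum_{i\in A_j,\,i'\notin A_j}|\alpha^j_i-\alpha^j_{i'}|,
\qquad
D_j^+=\sum_{i\in A_j,\,i'\notin A_j}\max(\alpha^j_i-\alpha^j_{i'},0).
\]
A positive term in $D_j^+$ requires $i<i'$. Hence $D_j^+\le\operatorname{inv}(A_j)/4$ and $\sum_jD_j^+\le rr'/4$.

At least $m/2$ entries of $\alpha^j$ vanish, so $\sum_{i<i'}|\alpha^j_i-\alpha^j_{i'}|\ge\frac m2\tr X_j$.
For a pair on one side of the partition $(A_j,A_j^c)$, apply the triangle inequality through an index on the other side, and average over that index. This gives
\[
\sum_{i<i'}|\alpha^j_i-\alpha^j_{i'}|\le\Bigl(1+\frac r{r'}+\frac{r'}r\Bigr)D_j\le\frac{m^2}{rr'}D_j .
\]
Thus $D_j\ge rr'\tr X_j/(2m)$ and $\sum_jD_j\ge rr'/2$. Finally,
\[
m\sum_j\sum_{i\in A_j}\alpha^j_i-rm
=\sum_j\sum_{i\in A_j,\,i'\notin A_j}(\alpha^j_i-\alpha^j_{i'})
=\sum_j(2D_j^+-D_j)\le0.\qedhere
\]
\end{proof}

\begin{prop}\label{prop:uniform}
Suppose that $t$ affords a format $\beta$ and that $\CC^\beta$ contains a uniform tensor.
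Then $\unit M\ot t$ degenerates to a uniform tensor in $\CC^\beta$, where $M=O(\log(2\max_i\beta_i))$.
\end{prop}

\begin{proof}
Put $J=64C_0$ and $C_1=(8dJ)^{d-1}$.
Suppose first that $\prod_{k\ne r}\beta_k\le C_1\beta_r$ for some $r$.
Then $\unit{C_1}\ot t$ affords the format obtained by replacing $\beta_r$ with $\prod_{k\ne r}\beta_k$, and Lemma~\ref{lem:thin} produces every tensor in $\CC^\beta$.

Now assume that $\prod_{k\ne i}\beta_k>C_1\beta_i$ for all $i$.
Call leg $i$ \emph{large} if $\beta_i\ge2dJ$, and \emph{small} otherwise.
Applying the assumption to a leg of maximal dimension shows that the number $l$ of large legs is at least three.
Put $\gamma_i=\lfloor\beta_i/(4J)\rfloor$ on large legs and $\gamma_i=1$ on small legs.
Then $\gamma_i\ge\beta_i/(8J)$ on large legs, and $\gamma_i\ge\beta_i/(8dJ)$ on all legs.
Hence $\prod_{k\ne i}\gamma_k>\beta_i\ge\gamma_i$.
Lemma~\ref{lem:compress} gives a unit vector $\chi\in\CC^\gamma$ with $\chi\dg t$ and $\norm{\rho_i(\chi)}\le C_0/\gamma_i$.

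On each large leg, split $\CC^{\beta_i}$ into $J$ orthogonal parts indexed by $v\in\ZZ/J$, with dimensions $\beta_{i,v}\in\{\lfloor\beta_i/J\rfloor,\lceil\beta_i/J\rceil\}$.
The numbers $\epsilon_{i,v}=J\beta_{i,v}/\beta_i-1$ sum to zero over $v$ and satisfy $|\epsilon_{i,v}|\le1/(2d)$.
In particular, $\beta_{i,v}\ge2\gamma_i$.
Let $\Gamma$ be the set of tuples $z\in(\ZZ/J)^l$, indexed by the large legs, whose entries sum to zero. Give $z\in\Gamma$ the weight
\[
w_z=J^{1-l}\Bigl(1+\sum_{i\text{ large}}\epsilon_{i,z_i}\Bigr)\in(0,2J^{-2}].
\]
Since $l\ge3$, any two coordinates of a uniformly random element of $\Gamma$ are independent and uniform.
It follows that $\sum_{z:z_i=v}w_z=\beta_{i,v}/\beta_i$ and $\sum_zw_z=1$.

Fix a large leg $i$ and a part $v$. Regard the matrices $\beta_iw_z\rho_i(\chi)$ with $z_i=v$ as operators on that part, by padding with zeros.
Their ranks are at most $\beta_{i,v}/2$, their norms are at most $16C_0/J=1/4$, and their traces sum to $\beta_{i,v}$.
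So Lemma~\ref{lem:horn} applies.
On a small leg with $\beta_i\ge2$, it applies in $\CC^{\beta_i}$ to the matrices $\beta_iw_z\rho_i(\chi)$ with $z\in\Gamma$, which have rank one and norm at most $4d/J\le1/4$.
A leg with $\beta_i=1$ needs no rotation.
We obtain isometries $A_{i,z}\colon\CC^{\gamma_i}\to\CC^{\beta_i}$, with image in part $z_i$ when $i$ is large, such that
\[
\sum_{z\in\Gamma}w_zA_{i,z}\rho_i(\chi)A_{i,z}^\dagger=I/\beta_i\qquad(i\in[d]).
\]
Set $\psi=\sum_{z\in\Gamma}\sqrt{w_z}\,(A_{1,z}\ot\cdots\ot A_{d,z})\chi$.
Distinct elements of $\Gamma$ differ on at least two large legs, so all cross terms vanish in every one-leg marginal of $\psi$.
Thus $\psi$ is uniform, and $\psi\le\unit{J^{d-1}}\ot\chi$.
\end{proof}

\section{Proof of the inclusion theorem}\label{sec:incl}

\subsection{Vertices of moment polytopes}

We first show that a vertex is either the uniform point of a single cell or comes from a smaller coordinate space.

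\begin{lem}\label{lem:vertex}
Let $h$ be a weighting, let $0\ne v\in V_h$, and let $p$ be a vertex of $\Delta_{L_h}(v)$. Then one of the following holds.
\begin{enumerate}[(i)]
\item The set $\{x:h(x)=0\}$ is a single cell $B_1\times\dots\times B_d$, and each $p_i$ is the uniform distribution on $B_i$.
\item There are $g\in L_h$ and a weighting $a$ such that $V_h\not\subseteq V_a$, $g\cdot v\in V_{a\ge0}$, and $\mu(\psi)=\diag p$ for some nonzero $\psi$ in the closure of $(L_h\cap L_a)\cdot\pi_a(g\cdot v)$.
\end{enumerate}
\end{lem}

\begin{proof}
Write $L=L_h$.
Choose a highest weight polynomial $f$ of weight $kp$ that is nonzero on $L\cdot v$.
Choose $g_0\in L$ as in Theorem~\ref{thm:franz}, and such that $f(g_0\cdot v)\ne0$.
All polytopes $\Omega(ug_0\cdot v)$ lie in the affine hull $\cA$ of $\{\omega_x:h(x)=0\}$.

Suppose that each of them contains a neighborhood of $p$ in $\cA$.
Then $\Delta_L(v)$ agrees with $\cC_L\cap\cA$ near $p$, so $p$ is an extreme point of $\cC_L\cap\cA$.
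Let $\bar p$ be obtained by averaging $p$ on each block.
The space $\cA$ is invariant under permutations within blocks, so it contains $\bar p$.
Both $\bar p$ and $2p-\bar p$ lie in $\cC_L\cap\cA$, which forces $p=\bar p$.
If $h$ vanished on two different cells, the difference $y\ne0$ of the averages of $\omega_x$ over these cells would be parallel to $\cA$ and constant on blocks.
Then $p\pm y\in\cC_L\cap\cA$, a contradiction. So (i) holds.

Otherwise, for some $g=ug_0$, there is a nonconstant affine function on $\cA$ that vanishes at $p$ and is nonnegative on $\Omega(g\cdot v)$.
Since $0\notin\cA$, it is the restriction of a linear function $\langle a,\cdot\rangle$.
Thus $V_h\not\subseteq V_a$ and $g\cdot v\in V_{a\ge0}$. Because $\langle a,p\rangle=0$,
\[
f(\pi_a(g\cdot v))=\lim_{r\to\infty}f(e^{-r\diag a}g\cdot v)=f(g\cdot v)=f(g_0\cdot v)\ne0 .
\]
The polynomial $f$ is also a highest weight polynomial for $L'=L_h\cap L_a$.
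By Theorem~\ref{thm:convex}, some nonzero $\psi$ in the closure of $L'\cdot\pi_a(g\cdot v)$ has $\mu_{L'}(\psi)=\diag p$.
Since $\psi\in V_h\cap V_a$, equation~\eqref{eq:block} for $h$ and for $a$ gives $\mu(\psi)=\mu_{L'}(\psi)$.
\end{proof}

\subsection{Thin indices and markers}

For the rest of this section, fix $s=s_1+\dots+s_q$ and $t$ as in Theorem~\ref{thm:incl}.
Put $t'=\unit q\ot t$ and $\Lambda=\log(2n)$.
We begin by placing $s$ in a coordinate subspace $W$ whose shape is afforded by $t'$.

On leg $i$, the tensor $s_k$ is supported on a subspace of dimension $\rk_i(s_k)$.
Order these $q$ subspaces by nondecreasing dimension, and let $E_{i,j}$ be the sum of the first $j$ of them.
After a change of basis, $E_{i,j}$ is spanned by the first $n_{i,j}$ basis vectors, where $0=n_{i,0}\le\dots\le n_{i,q}\eqqcolon n_i\le n$.
We work in $V=\bigotimes_i\CC^{n_i}$.
The \emph{level} and \emph{position} of $x_i\in[n_i]$ are
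\[
\lev(x_i)=\min\{j:x_i\le n_{i,j}\},\qquad\pos(x_i)=x_i-n_{i,\lev(x_i)-1}.
\]
For an index $x$, let $\lev(x)\in[q]^d$ be its tuple of levels. Define
\[
\cD=\{j\in[q]^d:t'\text{ affords }(n_{1,j_1},\dots,n_{d,j_d})\},
\]
and let $W\subseteq V$ be the space of tensors supported on $\{x:\lev(x)\in\cD\}$.
The set $\cD$ is closed under decreasing coordinates.
If $s_k$ comes $j_i$-th in the order on leg $i$, then $n_{i,j_i}\le q\rk_i(s_k)$. Hence every $s_k$ lies in $W$, and so does $s$.
The space $W$ is stable under the parabolic group $P\le\GL$ that preserves all $E_{i,j}$.

For $j\in\cD$ and $r\in[d]$, let $m_r(j)$ be the largest $n_{r,k}$ such that $j$ stays in $\cD$ when its $r$-th entry is replaced by $k$.

\begin{defn}
An index $x$ is \emph{thin} if $j=\lev(x)\in\cD$ and $\prod_{k\ne r}\pos(x_k)\le2d\,m_r(j)$ for some $r$.
Let $\Vthin$ be the space of tensors supported on thin indices.
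An index $x$ is a \emph{marker} if every $\pos(x_i)$ lies in $\{1,2,4,\dots\}$.
\end{defn}

There are at most $(q\Lambda)^d$ markers.

\begin{lem}\label{lem:thincost}
Every tensor in $\Vthin$ is a degeneration of $\unit{M_1}\ot t'$, where $M_1=O(q^d\Lambda^{d+1})$.
\end{lem}

\begin{proof}
Group the thin indices by their level and by the numbers $\lceil\log\pos(x_k)\rceil$.
There are $O((q\Lambda)^d)$ groups.
Fix a group and an index $x$ in it, with $j$ and $r$ as in the definition.
The group lies in a box with side lengths $f_k\le\min(2\pos(x_k),n_{k,j_k})$, so $\prod_{k\ne r}f_k\le2^dd\,m_r(j)$.
By the definition of $m_r(j)$, the tensor $\unit{2^dd}\ot t'$ affords the format with entries $f_k$ for $k\ne r$ and with $r$-th entry $\prod_{k\ne r}f_k$.
By Lemma~\ref{lem:thin}, any tensor supported on this group costs $O(\Lambda)$ copies of $t'$. Now sum over the groups.
\end{proof}

Call a weighting $h$ \emph{admissible} if
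\begin{enumerate}[(A1),noitemsep]
\item each $h_i$ is nondecreasing on each level, and
\item $P\cdot(W\cap V_{h\ge0})$ is Zariski dense in $W$.
\end{enumerate}
The zero weighting is admissible.
The next lemma explains why one fixed thin region and one fixed set of markers serve all admissible weightings.

\begin{lem}\label{lem:marker}
Let $h$ be admissible, and let $B=B_1\times\dots\times B_d$ be a cell on which $h$ vanishes.
If $B$ contains no marker, then every $x\in B$ with $\lev(x)\in\cD$ is thin.
\end{lem}

\begin{proof}
Put $j=\lev(x)$.
By (A1), the elements of $B_k$ on level $j_k$ occupy an interval of positions $[y_k,z_k]$.
As $B$ has no marker, one of these intervals, say the $i$-th, contains no power of two.
The largest power of two below $y_i$ is then at most $y_i-1$, and its double exceeds $z_i$. So $z_i<2(y_i-1)$.
Put $f_i=y_i-1$ and $f_k=z_k$ for $k\ne i$.
Let $F_k$ consist of the first $f_k$ indices on level $j_k$ of leg $k$.
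By (A1), $h$ is negative on $F=F_1\times\dots\times F_d$.
By (A2), the set
\[
W'=\{w\in W:b\cdot w\text{ vanishes on }F\text{ for some }b\in P\}
\]
is dense in $W$.

We bound its dimension.
For $b\in P$, the rows of $b_k$ indexed by $F_k$ vanish in all columns of level below $j_k$.
Since $w$ is supported on levels in $\cD$, and $\cD$ is closed downwards, only the first $m_k(j)$ columns of these rows contribute to $(b\cdot w)|_F$.
The linear map $w\mapsto(b\cdot w)|_F$ therefore depends on at most $\sum_kf_km_k(j)$ entries of $b$.
Moreover, these rows are linearly independent on the columns of level $j_k$, because the diagonal blocks of $b_k$ are invertible.
As $W$ contains all tensors supported on level $j$, the map has rank $\prod_kf_k$. Hence
\[
\dim W=\dim W'\le\dim W-\prod_kf_k+\sum_kf_km_k(j).
\]
For $r$ maximizing $f_rm_r(j)$, this gives $\prod_{k\ne r}f_k\le d\,m_r(j)$.
Since $\pos(x_i)\le2f_i$ and $\pos(x_k)\le f_k$ for $k\ne i$, the index $x$ is thin.
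\end{proof}

\subsection{The induction}

By Proposition~\ref{prop:uniform}, we can fix $M_0=O(\Lambda)$ such that $t''=\unit{M_0}\ot t'$ has the following property.
\begin{enumerate}[(U)]
\item If $\unit d\ot t'$ affords a format $\beta$ with entries at most $n$, and $\CC^\beta$ contains a uniform tensor, then $t''$ degenerates to a uniform tensor in $\CC^\beta$.
\end{enumerate}
For a weighting $h$, put $W_h=W\cap V_h$ and $P_h=P\cap L_h$, so that $W_h$ is $P_h$-stable.
We compare two subvarieties of $V_h$. The first is $Z_h=\overline{L_h\cdot W_h}$.
The second, $Y_h$, is the closure of the set of all sums
\begin{equation}\label{eq:Y}
g\cdot w+\sum_{x\text{ marker},\ h(x)=0}\chi_x ,
\end{equation}
where $g\in L_h$, $w\in\Vthin\cap V_h$, and $\chi_x$ is a restriction of $t''$, possibly zero, supported on the cell of $h$ containing $x$.

Both varieties are $L_h$-stable.
Both are irreducible, being closures of images of $L_h$ times a vector space; here each $\chi_x$ is parametrized by $d$ linear maps into the blocks of its cell.

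\begin{prop}\label{prop:induction}
For every admissible weighting $h$, we have $\mu(Z_h\setminus0)\subseteq\mu(Y_h\setminus0)$.
\end{prop}

\begin{proof}
We use induction on $\dim V_h$. If $W_h=0$, there is nothing to prove.
Otherwise choose a nonzero $v\in W_h$ such that
\begin{enumerate}[(G1),noitemsep]
\item $\Delta_{L_h}(v)=\Delta_{L_h}(Z_h)$, and
\item if $X\subseteq W_h$ is a coordinate subspace and $v\in P_h\cdot X$, then $P_h\cdot X$ is dense in $W_h$.
\end{enumerate}
Such a $v$ exists. Indeed, (G1) holds on a nonempty open subset of $W_h$ by~\eqref{eq:generic}, and (G2) holds outside finitely many proper closed subsets.

By~\eqref{eq:block}, it suffices to prove $\Delta_{L_h}(v)\subseteq\Delta_{L_h}(Y_h)$.
The latter polytope is convex because $Y_h$ is irreducible.
So we fix a vertex $p$ of $\Delta_{L_h}(v)$ and show that $\diag p\in\mu(Y_h\setminus0)$.
We distinguish the two cases of Lemma~\ref{lem:vertex}.

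\medskip\noindent\emph{Case (i).}
Here $V_h$ consists of the tensors supported on one cell $B$. Put $\beta_i=|B_i|$.
If $B$ contains no marker, Lemma~\ref{lem:marker} gives $W_h\subseteq\Vthin$. Then $Z_h\subseteq Y_h$ and we are done.

Suppose that $B$ contains a marker.
Theorem~\ref{thm:minimax}, applied to the squared distance from $p$, shows that $p\in\Omega(v)$.
Thus some probability distribution on the support of $v$ has uniform marginals on the sets $B_i$.
Each event $x_i<\beta_i/d$ has probability less than $1/d$.
Hence some $x$ in the support of $v$ satisfies $x_i\ge\beta_i/d$ for all $i$.
Since $\lev(x)\in\cD$ and $n_{i,\lev(x_i)}\ge x_i$, the tensor $\unit d\ot t'$ affords $\beta$.
Also, $V_h\cong\CC^\beta$ contains a uniform tensor, because $p\in\Delta_{L_h}(v)$.
By (U), some uniform tensor in $V_h$ is a degeneration of $t''$.
It lies in $Y_h$, by the summand of~\eqref{eq:Y} that belongs to the marker, and its marginals are $\diag p$.

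\medskip\noindent\emph{Case (ii).}
Take $g$, $a$ and $\psi$ from the lemma. We first align $a$ with the levels.
Let $Q\le L_h$ be the parabolic subgroup in which the $(y,z)$ entry on leg $i$ vanishes whenever $a_i(y)<a_i(z)$.
It preserves $V_{a\ge0}$. For $\kappa\in Q$ and $w\in V_{a\ge0}$ we have $\pi_a(\kappa\cdot w)=\bar\kappa\cdot\pi_a(w)$, where $\bar\kappa\in L_h\cap L_a$ is the block-diagonal part of $\kappa$.

Both $Q$ and $P_h$ are parabolic subgroups of $L_h$ containing the diagonal torus.
The Bruhat decomposition therefore gives
\[
g=\kappa\sigma b,\qquad \kappa\in Q,\quad b\in P_h,
\]
with $\sigma\in L_h$ a tuple of permutation matrices.
Define $a'$ by $\diag a'=\sigma^{-1}(\diag a)\sigma$.
Permutations $\tau$ that preserve all levels and all blocks of $h$ lie in $P_h$.
Replacing $(\sigma,b)$ by a suitable $(\sigma\tau,\tau^{-1}b)$, we may assume that $a'$ is nondecreasing on each intersection of a level with a block of $h$.
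We have
\begin{equation}\label{eq:bruhat}
b\cdot v\in W_h\cap V_{a'\ge0},
\qquad
\pi_a(g\cdot v)=\bar\kappa\sigma\cdot\pi_{a'}(b\cdot v).
\end{equation}

Put $\tilde h=h+\varepsilon a'$ with $\varepsilon>0$ sufficiently small.
Then $\tilde h$ satisfies (A1), and
\[
L_{\tilde h}=L_h\cap L_{a'},\qquad
V_{\tilde h}=V_h\cap V_{a'}\subsetneq V_h,\qquad
V_{\tilde h\ge0}=V_{h>0}\oplus(V_h\cap V_{a'\ge0}).
\]
By~\eqref{eq:bruhat} and (G2), the set $P_h\cdot(W_h\cap V_{a'\ge0})$ is dense in $W_h$.
Since $P_h$ preserves $W\cap V_{h>0}$, it follows that $P_h\cdot(W\cap V_{\tilde h\ge0})$ is dense in $W\cap V_{h\ge0}$.
Together with (A2) for $h$, this proves (A2) for $\tilde h$. So $\tilde h$ is admissible.

The second part of~\eqref{eq:bruhat} gives
\[
(L_h\cap L_a)\cdot\pi_a(g\cdot v)=\sigma L_{\tilde h}\cdot\pi_{a'}(b\cdot v)\subseteq\sigma\cdot Z_{\tilde h}.
\]
Hence $\sigma^{-1}\cdot\psi\in Z_{\tilde h}$.
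By induction, some nonzero $\psi'\in Y_{\tilde h}$ satisfies $\mu(\psi')=\mu(\sigma^{-1}\cdot\psi)$.
Now $L_{\tilde h}\subseteq L_h$, $V_{\tilde h}\subseteq V_h$, and the cells of $\tilde h$ refine those of $h$.
Every sum~\eqref{eq:Y} for $\tilde h$ is thus also such a sum for $h$, so $Y_{\tilde h}\subseteq Y_h$.
Therefore $\sigma\cdot\psi'\in Y_h$, and $\mu(\sigma\cdot\psi')=\mu(\psi)=\diag p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:incl}]
Apply Proposition~\ref{prop:induction} to $h=0$. The variety $Z_0$ contains the orbit closure of $s$.
By Lemma~\ref{lem:thincost} and~\eqref{eq:Y}, every element of $Y_0$ is a degeneration of $\unit M\ot t$ with
\[
M=q\bigl(M_1+\lfloor(q\Lambda)^d\rfloor M_0\bigr)=O(q^{d+1}\Lambda^{d+1}).\qedhere
\]
\end{proof}

\section{Applications and connections}\label{sec:app}

\subsection{Asymptotic inclusion}

Let $s\in(\CC^n)^{\ot d}$ and $t$ be nonzero. In this subsection and the next, implied constants in asymptotic statements about $N$ may depend on $s$ and $t$.
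For $d=3$ put $c=\unit1$.
For $d\ge4$, let $c$ be the tensor that places $\sum_{k=1}^ne_k\ot e_k$ on each pair of legs.
In that case $\rk_i(c)=n^{d-1}$ and $\norm{\rho_S(c)}=n^{-|S|(d-|S|)}$.

The next lemma converts inequalities between support functionals into the hypothesis of Theorem~\ref{thm:incl}.
It uses the Schur--Weyl decomposition of tensor powers, as in~\cite{CVZ23}.

\begin{lem}\label{lem:pieces}
Suppose that $\zeta^\theta(s)\le\zeta^\theta(t)$ for all $\theta\in\Theta$.
Then there are integers $K_N=2^{O(\sqrt N)}$ such that $(s\ot c)^{\ot N}$ is a sum of at most $(N+1)^{dn}$ nonzero tensors $s_k$, and $\unit{K_N}\ot(t\ot c)^{\ot N}$ affords every $\rk(s_k)$.
\end{lem}

\begin{proof}
Consider the set of $y\in\RR^d$ for which some $p\in\Delta(t)$ has $y_i\le H(p_i)$ for all $i$.
It is closed, convex, and closed under decreasing coordinates.
By~\eqref{eq:sdw} and separation, it is cut out by the inequalities $\langle\theta,y\rangle\le\log\zeta^\theta(t)$.
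By hypothesis, it therefore contains the entropy vector of every point of $\Delta(s)$.

Decompose $s^{\ot N}=\sum_\lambda(P_{\lambda_1}\ot\cdots\ot P_{\lambda_d})s^{\ot N}$. Here the $\lambda_i$ are partitions of $N$ with at most $n$ parts, and $P_{\lambda_i}$ are the isotypic projections.
A summand is nonzero only if $\lambda/N\in\Delta(s)$.
By the standard dimension bounds (see~\cite{CVZ23}), its flattening ranks $\beta_i$ satisfy
\[
\beta_i\le(N+1)^{n^2}2^{NH(\lambda_i/N)},\qquad\beta_i\le n^N .
\]
Fix a nonzero summand.
Choose a unit vector $\psi$ in the orbit closure of $t$ whose marginals have entropies $H_i\ge H(\lambda_i/N)$.
Let $\Pi_i$ project onto the eigenspaces of $\rho_i(\psi)^{\ot N}$ with eigenvalue at most $2^{-NH_i+C\sqrt N}$.
The variance of $\log p(x)$ under a distribution $p$ is bounded in terms of the alphabet size.
By Chebyshev's inequality, we can thus choose $C$, depending only on the format of $t$, so that each $\Pi_i$ discards mass at most $1/(2d)$.
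By~\eqref{eq:trunc}, the tensor $\psi'=(\bigotimes_i\Pi_i)\psi^{\ot N}$ is nonzero and satisfies $\norm{\rho_i(\psi')}\le2^{1-NH_i+C\sqrt N}$.

Put $K_N=\lceil(N+1)^{n^2}2^{1+C\sqrt N}\rceil$.
Then $\unit{K_N}\ot\psi'\ot c^{\ot N}$ satisfies the one-leg conditions of Definition~\ref{def:afford} for the format $(\beta_i\rk_i(c)^N)_i$.
For $d=3$ nothing more is needed.
For $d\ge4$, the entries of this format are at most $n^{dN}$.
If $2\le|S|\le d-2$, then $|S|(d-|S|)\ge2(d-2)\ge d$, so the factor $c^{\ot N}$ makes the norm of the marginal on $S$ at most $n^{-dN}$.
\end{proof}

\begin{thm}\label{thm:catalytic}
Let $d\ge3$, and let $s$, $t$ and $c$ be as above.
Then $\zeta^\theta(s)\le\zeta^\theta(t)$ for all $\theta\in\Theta$ if and only if there are integers $M_N=2^{o(N)}$ with
\[
\Delta\bigl((s\ot c)^{\ot N}\bigr)\subseteq\Delta\bigl(\unit{M_N}\ot(t\ot c)^{\ot N}\bigr)\qquad\text{for all }N.
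\]
In that case one can take $M_N=2^{O(\sqrt N)}$.
\end{thm}

\begin{proof}
Apply Theorem~\ref{thm:incl} to the decomposition in Lemma~\ref{lem:pieces}.
The number of summands and the logarithm of the dimension are polynomial in $N$, so $M_N=(N+1)^{O(1)}K_N$ suffices.
Conversely, by~\eqref{eq:sdw} and multiplicativity, the inclusion implies $\zeta^\theta(s)^N\le M_N\zeta^\theta(t)^N$. Take $N$-th roots and let $N\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:asym}]
The equivalence and the bound on $M_N$ are the case $d=3$ of Theorem~\ref{thm:catalytic}.
Suppose that all inequalities are strict.
The functionals are continuous in $\theta$, so by compactness some $k$ satisfies $\zeta^\theta(s)^{k+1}\le\zeta^\theta(t)^k$ for all $\theta$.
With $N'=\lceil N/(k+1)\rceil$, we get
\[
\Delta(s^{\ot N})\subseteq\Delta(s^{\ot(k+1)N'})\subseteq\Delta\bigl(\unit{2^{O(\sqrt N)}}\ot t^{\ot kN'}\bigr).
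\]
At the vertices of $\Theta$, strictness says that $\rk_i(t)>\rk_i(s)\ge1$.
A $3$-tensor whose flattening ranks are all at least two has asymptotic subrank greater than one~\cite{CGZ23}. So a fixed power of $t$ restricts to $\unit2$.
Since $N-kN'$ grows linearly in $N$, the last tensor in the display is a restriction of $t^{\ot N}$ for large $N$.
\end{proof}

\begin{exa}\label{ex:four}
Let $d=4$ and $s=\unit2$. Let $t$ place $e_1\ot e_1+e_2\ot e_2$ on legs $1,2$ and again on legs $3,4$.
Both tensors are uniform in $(\CC^2)^{\ot4}$, so $\zeta^\theta(s)=\zeta^\theta(t)=2$ for all $\theta$.
The polytope $\Delta(s^{\ot N})$ contains the point that is uniform on $2^N$ entries on legs $1$ and $3$ and has a single nonzero entry on legs $2$ and $4$.
Any tensor with these spectra has rank $2^N$ across the cut $12|34$.
Degenerations of $\unit M\ot t^{\ot N}$ have rank at most $M$ across this cut.
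Without a catalyst, inclusion therefore requires $M\ge2^N$.
\end{exa}

\subsection{Spectral points determined by the polytope}

\begin{proof}[Proof of Theorem~\ref{thm:class}]
\emph{Step 1: one format.}
We claim that if a tensor $t$ affords a format $\beta$, then
\begin{equation}\label{eq:key}
\phi(w)\le2C_d\log^{d+1}(2\max\nolimits_i\beta_i)\,\phi(t)\qquad\text{for all }w\in\CC^\beta .
\end{equation}
Let $\mathcal O\subseteq\CC^\beta$ be the set of tensors with polytope $\Delta(\CC^\beta)$.
It is nonempty and Zariski open by~\eqref{eq:generic}, and $\phi$ is constant on it by hypothesis.
Theorem~\ref{thm:incl} with $q=1$, applied to an element of $\mathcal O$, gives $\Delta(\CC^\beta)\subseteq\Delta(\unit M\ot t)$ with $M\le C_d\log^{d+1}(2\max_i\beta_i)$.

A degeneration of $\unit M\ot t$ whose spectra lie in $\Delta(\CC^\beta)$ has flattening ranks at most $\beta$, so it can be placed in $\CC^\beta$ by local isometries.
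Hence the irreducible variety $Y=\{\psi\in\CC^\beta:\psi\dg\unit M\ot t\}$ satisfies $\Delta(Y)=\Delta(\CC^\beta)$.
Restrictions are dense in $Y$, so by~\eqref{eq:generic} some restriction of $\unit M\ot t$ lies in $\mathcal O$.
Thus $\phi\le M\phi(t)$ on $\mathcal O$.
Every $w$ is a sum of two elements of $\mathcal O$, because the open sets $\mathcal O$ and $w-\mathcal O$ meet. This proves~\eqref{eq:key}.

\emph{Step 2: comparison.}
Let $s,t$ be nonzero tensors with $\zeta^\theta(s)\le\zeta^\theta(t)$ for all $\theta$.
Applying~\eqref{eq:key} to each summand in Lemma~\ref{lem:pieces} gives
\[
\phi(s)^N\phi(c)^N\le(N+1)^{O(1)}K_N\,\phi(t)^N\phi(c)^N .
\]
Since $\phi(c)\ge1$, we conclude that $\phi(s)\le\phi(t)$.

\emph{Step 3: separation.}
We finish with the usual Stone--Weierstrass type argument of Strassen's theory.
Suppose that $\phi\ne\zeta^\theta$ for every $\theta$.
By continuity in $\theta$ and compactness of $\Theta$, there are tensors $u_1,\dots,u_m$ such that the point $(\phi(u_k))_k$ lies outside the compact set $\{(\zeta^\theta(u_k))_k:\theta\in\Theta\}$.
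Choose rational numbers $r_k$ and $\varepsilon$ so that $f(z)=\sum_k(z_k-r_k)^2-\varepsilon$ is negative at that point and positive on that set.
Write a positive integer multiple of $f$ as $f_+-f_-$, where $f_\pm$ have nonnegative integer coefficients and positive constant terms.
Form the nonzero tensors $t=f_+(u_1,\dots,u_m)$ and $s=f_-(u_1,\dots,u_m)$ using $\oplus$ and $\ot$.
Then $\zeta^\theta(s)<\zeta^\theta(t)$ for all $\theta$, while $\phi(s)>\phi(t)$. This contradicts Step~2.
\end{proof}

\subsection{Slice decompositions and asymptotic slice rank}

From now on $d=3$.
The following lemma is a weighted form of Derksen's comparison between $G$-stable rank and slice rank~\cite{Der22}. We derive it from the minimax formula, following~\cite{SDW26}.

\begin{lem}\label{lem:slice}
Let $t\neq0$ and $r\in\ZZ_{\ge0}^3$, and put $\beta_i=r_i+1$.
If $r\notin\Sigma(t)$, then $t$ affords $\beta/3$.
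If $t$ affords $3\beta$, then $r\notin\Sigma(t)$.
\end{lem}

\begin{proof}
Let $r\notin\Sigma(t)$ and $g\in\GL$.
Consider a fractional vertex cover of the support of $g\cdot t$, that is, numbers $u_{i,k}\ge0$ with $\sum_iu_{i,x_i}\ge1$ for every $x$ in the support.
The vertices with $u_{i,k}\ge1/3$ form a cover, so at least $\beta_i$ of them lie on some leg $i$.
Hence $\sum_{i,k}u_{i,k}/\beta_i\ge1/3$.
By linear programming duality, the support carries a nonnegative measure of mass at least $1/3$ whose $i$-th marginal is bounded by $1/\beta_i$.
Normalizing gives $p\in\Omega(g\cdot t)$ with $\max_i\beta_i\norm{p_i}_\infty\le3$.
As $g$ was arbitrary, Theorem~\ref{thm:minimax} gives such a point in $\Delta(t)$.

For the second claim, let $\psi\dg t$ witness that $t$ affords $3\beta$, and suppose that $r\in\Sigma(t)$.
Having a slice decomposition of size at most $r$ is preserved by restriction. It is also a closed condition, because Grassmannians are compact.
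So $\psi$ has such a decomposition.
If $\Pi_i$ project onto its three subspaces, then $\bigotimes_i(I-\Pi_i)\psi=0$.
Now~\eqref{eq:trunc} gives $1\le\sum_i\tr[\Pi_i\rho_i(\psi)]\le\sum_ir_i/(3\beta_i)<1$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:slice}]
(a) Put $\ell=\lceil\log(n+1)\rceil$.
For $j\in\{0,\dots,\ell\}^3$, let $r(j)=(2^{j_i}-1)_i$.
Whenever $r(j)\in\Sigma(s)$, fix subspaces $U_{i,j}$ of dimension less than $2^{j_i}$ that witness this.
For $0\le k\le\ell$, let $A_{i,k}$ be the sum of all these $U_{i,j}$ with $j_i\le k$, and put $A_{i,\ell+1}=\CC^n$.
Then $A_{i,0}=0$ and $\dim A_{i,k}\le(\ell+1)^22^{k+1}$.
Choose complements $A_{i,k+1}=A_{i,k}\oplus G_{i,k}$, and write $s=\sum_js_j$ with $s_j\in\bigotimes_iG_{i,j_i}$.

If $r(j)\in\Sigma(s)$, then $s_j=0$, because $U_{i,j}\subseteq A_{i,j_i}$.
Otherwise $r(j)\notin\Sigma(t)$, so $t$ affords $(2^{j_i}/3)_i$ by Lemma~\ref{lem:slice}.
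Since $\rk_i(s_j)\le4(\ell+1)^22^{j_i}$, the tensor $\unit{12(\ell+1)^2}\ot t$ affords $\rk(s_j)$.
Theorem~\ref{thm:incl} with $q\le(\ell+1)^3$ now gives the inclusion with $M=O(\ell^2\cdot\ell^{12}\cdot\ell^4)$.

(b) Let $r\notin\Sigma(s)$ and $\beta_i=r_i+1$. Then $s$ affords $\beta/3$.
For $d=3$, this only asserts that $\Delta(s)$ contains a suitable point, so $t$ affords $\beta/3$ too.
Hence $\unit9\ot t$ affords $3\beta$, and $r\notin\Sigma(\unit9\ot t)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sr}]
We have $\widetilde{\SR}(t)=\min_\theta\zeta^\theta(t)$ by~\cite{CVZ23} and~\eqref{eq:sdw}.
The inclusion defining $r_N$ gives $r_N\le\zeta^\theta(t)^N$ for every $\theta$, so $1\le r_N\le\widetilde{\SR}(t)^N$.
This settles the case $\widetilde{\SR}(t)=1$.
Otherwise, let $m,k$ be positive integers with $m<\widetilde{\SR}(t)^k$.
The strict case of Theorem~\ref{thm:asym}, applied to $\unit m$ and $t^{\ot k}$, gives $r_{kN}\ge m^N$ for large $N$.
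Since $r_N$ is nondecreasing, $\liminf_Nr_N^{1/N}\ge m^{1/k}$.
Finally, $m^{1/k}$ can be taken arbitrarily close to $\widetilde{\SR}(t)$.
\end{proof}

\end{document}
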